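\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Ber}{Ber}

\title{Sparse Controllability of Network Opinion in Dense \ER{} Graphs with Worst-Case Low-Rank Weights}
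\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joseph, Nettasinghe, Krishnamurthy and Varshney studied the sparse control of opinions on an \ER{} graph whose weight matrix has rank one, and proposed relaxing the rank assumption. For a fixed edge probability $p\in(0,1)$, reaching one individual per step suffices, with high probability, for all positive rank one weights at once. We show that this guarantee ends at rank one. For $2\le r\le N$, a directed or undirected graph on $N$ nodes with high probability admits a symmetric positive weight matrix of rank at most $r$, depending on the graph, for which control requires input sparsity $\Omega(\sqrt{rN})$. Conversely, $O(\sqrt{rN})$ freely placed inputs suffice for all positive weights of rank at most $r$ when $r\le N^{1/3-\gamma}$ with $\gamma>0$ fixed, and $O(\sqrt{rN\log N})$ suffice for every $r$. Thus the worst-case sparsity is $\Theta(\sqrt N)$ for each fixed $r\ge2$. The same bounds hold for piece-wise and block sparse inputs if the number of pieces, or the block length, $m$ satisfies $m(r+\log m)\le\sqrt{rN}$.
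\end{abstract}

\noindent\textbf{Keywords.} Opinion dynamics, sparse-controllability, \ER{} graph, Hadamard product, corank, anti-concentration

\section{Introduction}\label{sec:intro}

Suppose that $N$ individuals repeatedly average the opinions of their neighbors in a random network. An outside agent, who can reach only $s$ of them at a time, wants to move all $N$ opinions to prescribed values. In the model of Joseph, Nettasinghe, Krishnamurthy and Varshney \cite{JNKV}, the opinion vector obeys
\begin{equation}\label{eq:system}
x(\tau)=\bar A\,x(\tau-1)+v(\tau),\qquad \tau=1,2,\ldots,
\end{equation}
where each input $v(\tau)$ has at most $s$ nonzero entries. The matrix $\bar A$ is the row normalization of the entrywise product $A\odot W$, where $A$ is the adjacency matrix of an \ER{} graph and $W$ is a matrix of positive weights.

The analysis in \cite{JNKV} assumes that $W$ has rank one. Such weights only rescale the rows and columns of $A$. A guarantee for the unweighted graph therefore holds for all of them simultaneously, however they depend on the graph. Relaxing the rank assumption is proposed as future work in \cite[Section 7]{JNKV}. This leads to our question: \emph{how large must $s$ be for a random network to be controllable under every positive weight matrix of rank $r$?}

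\begin{theorem}[Informal statement of main results]\label{thm:informal}
Fix the edge probability $p\in(0,1)$, and let $2\le r\le N$. The following hold with high probability, for directed and for undirected graphs.
\begin{enumerate}[label=(\alph*)]
\item \emph{Lower bound.} Some symmetric positive $W$ of rank at most $r$, depending on the graph, makes \eqref{eq:system} uncontrollable for every $s<c\sqrt{rN}$ and every sparsity pattern.
\item \emph{Upper bound.} If the inputs can be placed freely and $s\ge C\sqrt{rN\log N}$, then \eqref{eq:system} is controllable for every positive $W$ of rank at most $r$. If $r\le N^{1/3-\gamma}$ for a fixed $\gamma>0$, then $s\ge50\sqrt{rN/\gamma}$ suffices.
\end{enumerate}
The constants $c,C>0$ depend only on $p$.
\end{theorem}

Our results have three consequences.
\begin{itemize}
\item The sparsity needed to handle all weights jumps from $1$ at rank one to $\Theta(\sqrt N)$ at rank two.
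\item In directed graphs, the jump occurs even if all weights must lie in an arbitrarily short fixed interval around $1$ (Theorem~\ref{thm:near}).
\item Piece-wise and block sparsity constraints cost only a constant factor in these bounds, provided that the number of pieces, or the block length, is not too large (Theorem~\ref{thm:patterns}).
\end{itemize}

Both bounds concern the largest corank of $A\odot W$. For the lower bound, we find a boundary case of the weights in which corank $k$ amounts to at most $k^2$ \emph{linear} equations in order $rN$ unknowns. We show that these equations have a positive solution that survives perturbation. For the upper bound, we show that the kernel is spread over many coordinates, as seen from most rows, for all $W$ at once. We then apply a small ball estimate. The weights may vary over arbitrarily many scales, so we discretize the kernels rather than the weights.

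\subsection{Practical context of the model and examples}

Under rank one weights, all listeners agree on the relative reputations of the speakers. Higher rank describes disagreement.
\begin{enumerate}
\item Speaker $j$ has reputation $b_{j\ell}$ on topic $\ell$, and listener $i$ has interest $a_{i\ell}$ in that topic. With $r$ topics, $W_{ij}=\sum_\ell a_{i\ell}b_{j\ell}$ has rank at most $r$.
\item A set $T$ of individuals are public commentators. Listener $i$ gives weight $u_i$ to each commentator she follows and weight $1$ to her other neighbors. These weights have rank at most two.
\end{enumerate}
Reputations are formed on the network, so they need not be independent of it. We therefore study guarantees that hold for all weights of a given rank. Our lower bounds limit such guarantees and do not describe typical weights.

\subsection{Related work}

The rank test for sparse-controllability is due to Joseph and Murthy \cite{JM}, and \cite{JNKV} extends it to general support patterns. For fixed $p$, the matrix $A$ is invertible with high probability \cite{CTV,BR}. Later work describes the exact rank of sparse random graphs \cite{GKSS} and bounds the probability of a large corank \cite{HKSS}. Costello and Vu \cite{CV} treat arbitrary nonzero symmetric weights \emph{fixed before the graph is drawn}. For fixed $p<1/2$, their results give invertibility with high probability, whatever the rank of $W$. Dependence on the graph is thus essential in Theorem~\ref{thm:informal}(a).

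The closest work on weights chosen after the graph is by Hall, Hogben, Martin and Shader \cite{HHMS}. For symmetric weights of unrestricted rank and sign, with a free diagonal, they place the maximum corank between $(p-o(1))N$ and $(1-c)N$. Their lower bound uses orthogonal representations, which give no control over the rank or signs of the weights. Their upper bound counts zero patterns of polynomials \cite{RBG}. Ferber, Luh and McKinley \cite{FLM} study a different adversary, who changes a limited number of entries. We know of no earlier determination of the worst-case corank for any fixed rank $r\ge2$.

Several ideas below have precedents. The bound $C\sqrt{rN\log N}$ combines zero pattern counting with a forced block argument like that of \cite[Lemma 2.2]{CV}. To remove the logarithm, we use a variant of Hal\'asz's inequality \cite{Halasz} (see also \cite{FJZ}) and a dichotomy in the spirit of compressible and incompressible vectors \cite{RV}. The lower bound uses the flatness of random subspaces, which goes back to Kashin \cite{Kashin}, and a quantitative analogue of Wendel's theorem \cite{Wendel}. Its last step is a transversality argument of the kind used by Colin de Verdi\`ere \cite{CdV}.

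\medskip
\noindent\textbf{Organization.} Section~\ref{sec:model} defines the model, and Section~\ref{sec:test} reduces controllability to a statement about kernels. Sections~\ref{sec:lower} and~\ref{sec:upper} state the lower and upper bounds, which are proved in the appendices.

\medskip
\noindent\textbf{Notation.} The constants $c,C>0$ depend only on $p$ and may change between lines. We take $N$ sufficiently large, and \emph{whp} means with probability tending to one as $N\to\infty$. The integers $r,s,m$ may depend on $N$. Table~\ref{tab:notation} lists the remaining symbols.

\begin{table}[ht]
\centering
\caption{Symbols}\label{tab:notation}
\smallskip
\begin{tabular}{ll}
\hline
$[N]$, $\bar p$ & $\{1,\ldots,N\}$ and $\max\{p,1-p\}$\\
$M_{I,J}$ & submatrix with rows $I$ and columns $J$; a colon means all indices\\
$z_J$, $\cE_J$ & restriction of a vector, or of a subspace, to the coordinates $J$\\
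$\|\cdot\|$ & Euclidean norm or operator norm\\
$\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ & Frobenius inner product and norm\\
$\Pi_\cE$ & orthogonal projection onto $\cE$\\
\hline
\end{tabular}
\end{table}

\section{Opinion Dynamics Model}\label{sec:model}

\subsection{Random graph model}

Fix $p\in(0,1)$. The matrix $A\in\{0,1\}^{N\times N}$ has zero diagonal. In the \emph{directed} model, its off-diagonal entries are independent $\Ber(p)$ variables. In the \emph{undirected} model, it is symmetric with independent $\Ber(p)$ entries above the diagonal. In both models, if $I$ and $J$ are disjoint, the entries of $A_{I,J}$ are independent of each other and of the entries outside $(I\times J)\cup(J\times I)$.

A matrix $W$ is \emph{positive} if all its entries are positive. We write $M=A\odot W$. Whp $A$ has no zero row, and for positive $W$ we obtain $\bar A$ by dividing each row of $M$ by its sum.

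\subsection{Sparsity model}

Let $\cU$ be a family of $s$-element subsets of $[N]$ whose union is $[N]$. Each input must be supported in a member of $\cU$, which may change with time. The system is \emph{controllable} if such inputs can take any state to any other in finite time. We use the three families considered in \cite{JNKV}.

\begin{definition}
Under \emph{unconstrained} sparsity, $\cU$ contains all $s$-element sets. For the other two models, let $m$ divide both $N$ and $s$. Under \emph{piece-wise} sparsity, $[N]$ is cut into $m$ fixed pieces of equal size, and $\cU$ contains the sets with $s/m$ elements in each piece. Under \emph{block} sparsity, $[N]$ is cut into fixed blocks of length $m$, and $\cU$ contains the unions of $s/m$ blocks.
\end{definition}

\section{Sparse-Controllability and the Corank}\label{sec:test}

For the system \eqref{eq:system}, the test in \cite[Theorem 3.1]{JNKV} says that controllability is equivalent to $[\,\bar A\ \ I_{:,S}\,]$ having rank $N$ for some $S\in\cU$. Row normalization preserves the supports of left kernel vectors, so the test takes the following form.

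\begin{proposition}[\cite{JNKV}]\label{prop:test}
The system \eqref{eq:system} is controllable if and only if there is $S\in\cU$ on which no nonzero vector of $\ker M^\T$ vanishes. Hence $s\ge\corank M$ is necessary for every $\cU$, and it is sufficient under unconstrained sparsity.
\end{proposition}

If $W=ab^\T$ is positive, then $M=\diag(a)A\diag(b)$. Since $A$ is invertible whp \cite{CTV,BR}, the system is whp controllable with $s=1$ for all positive weights of rank one.

\section{Lower Bound on the Sparsity}\label{sec:lower}

Our first result keeps the symmetry and positivity of the weights in \cite{JNKV} and raises their rank.

\begin{theorem}[Weights that force a large sparsity]\label{thm:lower}
Let $2\le r\le N$. In either graph model, whp there is a symmetric positive matrix $W$ of rank at most $r$ such that
\[
\corank(A\odot W)\ge c\sqrt{rN}.
\]
With these weights, \eqref{eq:system} is uncontrollable for every $\cU$ with $s<c\sqrt{rN}$.
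\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For $r=2$, the construction has the form $W=ab^\T+ba^\T$ with positive vectors $a,b$, and some of its entries are small. In directed graphs, we can instead keep all weights close to $1$ if we give up symmetry.

\begin{theorem}[Nearly uniform weights]\label{thm:near}
Fix $\eta\in(0,1)$ and a set $T$ of $\lfloor c\eta\sqrt N\rfloor$ individuals, where $c>0$ is sufficiently small. In the directed model, whp there is $u\in[1-\eta,1+\eta]^N$ such that the weights
\[
W_{ij}=u_i\quad(j\in T),\qquad W_{ij}=1\quad(j\notin T)
\]
satisfy $\corank(A\odot W)\ge|T|$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:near}.
\end{proof}

The vector $u$ in this theorem can be found by linear programming: one computes the left kernel of $A_{:,T^c}$ and solves $|T|^2$ linear equations in the box $[1-\eta,1+\eta]^N$.

\section{Upper Bound on the Sparsity}\label{sec:upper}

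The converse needs neither symmetry nor positivity, and it places no bound on the ratios between weights.

\begin{theorem}[Corank under all weights of rank $r$]\label{thm:upper}
Let $1\le r\le N$. In either graph model, whp every real matrix $W$ of rank at most $r$ with no zero entry satisfies:
\begin{enumerate}[label=(\alph*)]
\item $\corank(A\odot W)\le C\sqrt{rN\log N}$;
\item $\corank(A\odot W)\le50\sqrt{rN/\gamma}$, provided that $r\le N^{1/3-\gamma}$ for a fixed $\gamma\in(0,1/3)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

With Proposition~\ref{prop:test}, this proves Theorem~\ref{thm:informal}(b). Under a pattern constraint, the position of the left kernel matters as well as its dimension.

\begin{theorem}[Pattern-constrained inputs]\label{thm:patterns}
Let $\kappa$ be the bound in Theorem~\ref{thm:upper}(a), or the bound in (b) when it applies. In either graph model, whp the system \eqref{eq:system} is controllable for every positive $W$ of rank at most $r$
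\begin{enumerate}[label=(\alph*)]
\item under piece-wise sparsity, if $s\ge C(\kappa+rm)$;
\item under block sparsity, if $s\ge C(\kappa+rm+m\log m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:patterns}.
\end{proof}

\subsection{Dependence on parameters}
\begin{itemize}
\item \emph{Rank $r$.} The order $\sqrt{rN}$ agrees with a heuristic count: the weights have order $rN$ parameters, and corank $k$ imposes $k^2$ conditions. At rank one, all parameters are spent on scalings that preserve the corank.
\item \emph{Network size $N$.} At rank one, a fixed sparsity suffices in large networks. At rank two, the probability that a fixed sparsity suffices for all weights tends to zero. Still, a vanishing fraction of freely chosen individuals suffices whenever $r=o(N/\log N)$.
\item \emph{Sparsity pattern.} If $2\le r\le N^{1/3-\gamma}$ and $m(r+\log m)\le\sqrt{rN}$, the worst-case sparsity is $\Theta(\sqrt{rN})$ in all three models.
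\end{itemize}

\section{Conclusion}

For fixed $p$, we determined the order of the sparsity needed to control an \ER{} network under all positive weights of rank at most $r$, for $2\le r\le N^{1/3-\gamma}$. It is $\sqrt{rN}$, so the rank one guarantee has no extension to all rank two weights with $s=o(\sqrt N)$.

For larger $r$, our bounds differ by a factor of order at most $\sqrt{\log N}$. We have not determined the leading constant or treated $p$ tending to $0$ or $1$. We also leave open whether the lower bound holds when $W$ must be positive semidefinite.

\appendix

\section{Proof of Theorems~\ref{thm:lower} and~\ref{thm:near}}

\subsection{Toolbox}

Let $a$ have independent $\Ber(p)$ entries, let $z$ be a fixed vector, and let $\zeta$ be a random variable independent of $a$. Then
\begin{equation}\label{eq:khin}
\E|\zeta+a^\T z|\ge c\|z\|.
\end{equation}
Indeed, let $a'$ be an independent copy of $a$ and put $\xi=(a-a')^\T z$. Twice the left side is at least $\E|\xi|$, and $\E|\xi|\ge(\E\xi^2)^{3/2}/(\E\xi^4)^{1/2}\ge c\|z\|$ for $z\ne0$.

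\begin{lemma}[Flat kernels]\label{lem:flat}
Let $G$ be an $n\times n'$ matrix with independent $\Ber(p)$ entries, where $N/3\le n\le n'\le N$. Whp every $x$ with $\|Gx\|\le\|x\|$ satisfies
\[
\|x\|_1\ge c\sqrt N\,\|x\|\qquad\text{and}\qquad|\one^\T x|\le C\|x\|.
\]
\end{lemma}
\begin{proof}
Whp $\|G-p\one\one^\T\|\le C\sqrt N$ \cite[Theorem 4.4.5]{Vershynin}. Then $p\sqrt n\,|\one^\T x|\le(1+C\sqrt N)\|x\|$, which is the second bound.

Form $G'$ by taking differences of $\lfloor n/2\rfloor$ disjoint pairs of rows of $G$ and dividing by $(2p(1-p)\lfloor n/2\rfloor)^{1/2}$. By the restricted isometry property of subgaussian matrices \cite[Theorem 9.2]{FR}, whp $\|z\|/2\le\|G'z\|\le2\|z\|$ for all $z$ with at most $t=\lfloor cN\rfloor$ nonzero entries. Split $x=x^0+x^1+\cdots$ into groups of $t$ coordinates in order of decreasing magnitude. Then $\sum_{j\ge1}\|x^j\|\le\|x\|_1/\sqrt t$ and $\|x^0\|\le2\|G'x\|+4\sum_{j\ge1}\|x^j\|$. Hence
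\[
\|x\|\le2\|G'x\|+5\|x\|_1/\sqrt t.
\]
Since $\|G'x\|\le C\|Gx\|/\sqrt N\le\|x\|/4$, the first bound follows.
\end{proof}

If every column of a matrix $H$ satisfies the first bound, the triangle inequality for the vectors $(|H_{ij}|)_j$ gives
\begin{equation}\label{eq:mixed}
\sum_i\|H_{i,:}\|\ge\Big(\sum_j\|H_{:,j}\|_1^2\Big)^{1/2}\ge c\sqrt N\,\|H\|_F.
\end{equation}

\begin{lemma}[Balancing]\label{lem:balance}
Let $A$ follow either graph model, and let $\cH$ be a fixed $d$-dimensional space of matrices of the same size. Let $Z_1,Z_2,\ldots$ be finitely many fixed $0/1$ matrices whose sum has all entries at most $2$. Put
\[
F(H)=\sum_\alpha|\langle A\odot Z_\alpha,H\rangle|.
\]
Suppose that $\E F(H)\ge\lambda\|H\|_F$ on $\cH$, where $\lambda\ge16\sqrt d$. Then, with probability at least $1-3e^{-d}$:
\begin{enumerate}[label=(\roman*)]
\item every $H\in\cH$ with $\|H\|_F\le\lambda/3$ equals $\Pi_\cH\sum_\alpha\delta_\alpha A\odot Z_\alpha$ for some $\delta_\alpha\in[-1,1]$;
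\item $\|\Pi_\cH(A-\E A)\|_F\le4\sqrt d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Changing one edge variable changes $F(H)$ by at most $2|H_{ij}|$ in the directed model and $2|H_{ij}|+2|H_{ji}|$ in the undirected model. The squares of these bounds sum to at most $8\|H\|_F^2$. The bounded differences inequality \cite{McD} gives
\[
\Prob\big\{|F(H)-\E F(H)|>\tfrac14\E F(H)\big\}\le2e^{-\lambda^2/64}\le2e^{-4d}.
\]
On $\cH$, the function $\E F$ is a norm and $F$ is a seminorm. Take a $1/4$-net, in the norm $\E F$, of the unit sphere of that norm, with at most $9^d$ points. With probability at least $1-2e^{-d}$, we have $3/4\le F\le5/4$ on the net. Then $F\le5/3$ on the whole sphere, and so $F\ge3/4-5/12=1/3$ there. Thus $F(H)\ge\lambda\|H\|_F/3$ on $\cH$. Since $F$ is the support function of the compact convex set
\[
\Big\{\Pi_\cH\sum_\alpha\delta_\alpha A\odot Z_\alpha:\ |\delta_\alpha|\le1\Big\},
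\]
this proves (i).

If $\|H\|_F=1$, the same inequality gives $\Prob\{\langle A-\E A,H\rangle>2\sqrt d\}\le e^{-4d}$. A union bound over a $1/2$-net of the Frobenius unit sphere of $\cH$, with at most $5^d$ points, proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We define a family of weights with a small parameter $\varepsilon$, produce a large kernel at $\varepsilon=0$, and then move to $\varepsilon>0$.

\medskip
\noindent\emph{Step 1: the weights.} Let $k\le N/3$ be an integer with $N-k$ even and $k\ge c\sqrt N$. We choose it in Step 2. Put $n=(N-k)/2$, and split $[N]$ into fixed sets $U$ and $V$ of sizes $n+k$ and $n$. Partition $U$ into $g=\lfloor r/2\rfloor$ groups $U_1,\ldots,U_g$, each of size at most $2N/g\le6N/r$. Let $\ell(j)$ be the index of the group containing $j$.

For $u\in\R^{U\times g}$ and $\varepsilon\in\R$, define two $N\times g$ matrices $\Gamma$ and $\Delta$. For $i\in U$, their $i$th rows are $u_{i,:}$ and the coordinate vector $e_{\ell(i)}^\T$, respectively. For $i\in V$, they are $\one^\T$ and $\varepsilon e_1^\T$. The matrix $W(u,\varepsilon)=\Gamma\Delta^\T+\Delta\Gamma^\T$ is symmetric, has rank at most $r$, and has entries
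\[
W_{ij}=\begin{cases}
u_{i\ell(j)}+u_{j\ell(i)},&i,j\in U,\\
1+\varepsilon u_{i1},&i\in U,\ j\in V,\\
2\varepsilon,&i,j\in V.
\end{cases}
\]
It is positive whenever $u$ and $\varepsilon$ are positive.

Let $Z_{i\ell}$ be the indicator of the off-diagonal positions in $(\{i\}\times U_\ell)\cup(U_\ell\times\{i\})$. Each off-diagonal position of $U\times U$ is covered exactly twice, and
\[
A\odot W(u,0)=\begin{pmatrix}P(u)&A_{U,V}\\A_{V,U}&0\end{pmatrix},
\qquad P(u)=\sum_{i,\ell}u_{i\ell}\,A_{U,U}\odot Z_{i\ell}.
\]

\noindent\emph{Step 2: a positive solution at $\varepsilon=0$.} A $\Ber(p)$ vector lies in a fixed subspace of codimension at least $k$ with probability at most $\bar p^{\,k}$, because $k$ of its coordinates are then determined by the others. Hence both $A_{U,V}$ and $A_{V,U}$ have rank $n$ with probability at least $1-2N\bar p^{\,k}$. Condition on these two blocks, assuming that they have rank $n$ and that Lemma~\ref{lem:flat} holds for $A_{V,U}$ and $A_{U,V}^\T$. The law of $A_{U,U}$ is unchanged.

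Let the $k$ columns of $X$ and of $Y$ be orthonormal bases of $\ker A_{V,U}$ and $\ker A_{U,V}^\T$. In the directed model, let $\cT=\R^{k\times k}$. In the undirected model, take $Y=X$ and let $\cT$ be the space of symmetric $k\times k$ matrices. Set
\[
\cH=\{Y\Theta X^\T:\Theta\in\cT\}.
\]
We apply Lemma~\ref{lem:balance} to $A_{U,U}$, $\cH$ and the matrices $Z_{i\ell}$.

All rows and columns of any $H\in\cH$ satisfy the first bound of Lemma~\ref{lem:flat}. Applying it to the rows and then using \eqref{eq:mixed}, we get $\sum_{i,j}|H_{ij}|\ge cN\|H\|_F$. The diagonal contributes at most $\sqrt N\|H\|_F$ to this sum. Moreover,
\[
\langle A_{U,U}\odot Z_{i\ell},H\rangle=\sum_{j\in U_\ell\setminus\{i\}}(A_{ij}H_{ij}+A_{ji}H_{ji}).
\]
The two halves of this sum are independent in the directed model and equal in the undirected model. In both cases, \eqref{eq:khin} and Cauchy--Schwarz give
\[
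\E F(H)\ge c\sum_{i,\ell}\|H_{i,U_\ell\setminus\{i\}}\|
\ge c\sqrt{\frac r{6N}}\sum_{i\ne j}|H_{ij}|
\ge\lambda\|H\|_F,\qquad\lambda=c_1\sqrt{rN}.
\]
Here $c_1\in(0,1]$ depends only on $p$, and in particular not on $k$. Choose $k\in[\lambda/100,\lambda/54]$ with $N-k$ even. Since $k\le\dim\cH\le k^2$, both conclusions of Lemma~\ref{lem:balance} hold whp.

We have $P(\one)=2A_{U,U}$ and $\E A_{U,U}=p(\one\one^\T-I)$. Lemma~\ref{lem:flat} gives $\|X^\T\one\|,\|Y^\T\one\|\le C$, and $\|Y^\T X\|_F\le\sqrt k$. By conclusion (ii),
\[
\|\Pi_\cH P(\one)\|_F\le8k+C+2\sqrt k\le9k\le\lambda/6.
\]
Apply conclusion (i) to $-2\Pi_\cH P(\one)$ and set $u^0=\one+\delta/2$. All entries of $u^0$ lie in $[1/2,3/2]$, and $Y^\T P(u^0)X=0$. Conclusion (i) also shows that the linear map $u\mapsto Y^\T P(u)X$ is onto $\cT$.

\medskip
\noindent\emph{Step 3: perturbation.} Complete $X$ and $Y$ to orthogonal matrices $[X\ X']$ and $[Y\ Y']$, with $Y'=X'$ in the undirected model. Use these bases for the columns and the rows indexed by $U$, respectively. Then $A\odot W(u,0)$ becomes
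\[
\begin{pmatrix}
Y^\T P(u)X&\ast&0\\
\ast&\ast&B\\
0&B'&0
\end{pmatrix},\qquad B=(Y')^\T A_{U,V},\quad B'=A_{V,U}X'.
\]
The $n\times n$ matrices $B$ and $B'$ are invertible. Hence the lower right $2n\times2n$ block is invertible, and the upper left $n\times n$ block of its inverse is zero.

For $(u,\varepsilon)$ near $(u^0,0)$, write $A\odot W(u,\varepsilon)$ in the same bases, and let $\Sigma(u,\varepsilon)$ be the Schur complement of its lower right $2n\times2n$ block. This is a smooth function with values in $\cT$, and $\Sigma(u,0)=Y^\T P(u)X$. It vanishes at $(u^0,0)$, where its derivative in $u$ is onto $\cT$. By the implicit function theorem, for every sufficiently small $\varepsilon>0$ there is a positive $u$ with $\Sigma(u,\varepsilon)=0$. Then $A\odot W(u,\varepsilon)$ has corank $k\ge c\sqrt{rN}$. Proposition~\ref{prop:test} gives the statement about control. \qed

\subsection{Proof of Theorem~\ref{thm:near}}\label{app:near}

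Put $k=|T|$. Obtain $G$ from $A_{:,T^c}^\T$ by placing independent $\Ber(p)$ variables in the positions that come from the diagonal of $A$. Every $y\in\ker A_{:,T^c}^\T$ has $\|Gy\|\le\|y\|$, so whp all such $y$ satisfy the conclusions of Lemma~\ref{lem:flat}. Condition on such a matrix $A_{:,T^c}$, and let $Y$ consist of $k$ orthonormal vectors in this kernel.

Let $\cH$ be the $k^2$-dimensional space of matrices whose columns in $T$ lie in the span of $Y$ and whose other columns vanish. Let $Z_i$ be the indicator of $\{i\}\times T$. With these choices Lemma~\ref{lem:balance} involves only $A_{:,T}$, whose law is unchanged by the conditioning. By \eqref{eq:khin} and \eqref{eq:mixed},
\[
\E F(H)\ge c\sum_i\big(\|H_{i,:}\|-|H_{ii}|\big)\ge c\big(c\sqrt N-\sqrt k\big)\|H\|_F\ge\lambda\|H\|_F,
\]
where $\lambda=c_2\sqrt N$ and $c_2>0$ depends only on $p$. Choose the constant in the theorem so that $k\le\eta\lambda/16$. Then whp
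\[
\|\Pi_\cH A\|_F\le4k+\|Y^\T\E A_{:,T}\|_F\le4k+C\sqrt k\le\eta\lambda/3.
\]
Lemma~\ref{lem:balance}(i) gives $u\in[1-\eta,1+\eta]^N$ with $Y^\T\diag(u)A_{:,T}=0$. Since also $Y^\T A_{:,T^c}=0$, the columns of $Y$ lie in the left kernel of $A\odot W$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In this appendix, $W$ always has rank at most $r$ and no zero entry. We write it as a product of an $N\times r$ and an $r\times N$ matrix. Its entries are then quadratic polynomials in $2rN$ \emph{weight variables}.

\subsection{Toolbox}

Consider $q$ real polynomials of degree at most $d$ in $D$ variables. A \emph{zero pattern} records which of them vanish at a point, and a \emph{sign pattern} records their signs in $\{-,0,+\}$. The number of zero patterns is at most
\begin{equation}\label{eq:zero}
\binom{qd+D}{D}\le(e+eqd/D)^D
\end{equation}
by \cite{RBG}. The number of sign patterns is at most $(Cqd)^D$ by \cite{Warren,PR}.

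\begin{lemma}[Deleting vertices]\label{lem:delete}
Suppose that $R\subseteq[N]$ satisfies $(\ker M^\T)_R=\R^R$. Then
\[
\ker M_{R^c,R^c}=\ker M_{:,R^c}=\{x_{R^c}:x\in\ker M,\ x_R=0\}.
\]
\end{lemma}
\begin{proof}
By the hypothesis, each row of $M$ indexed by $R$ is a combination of the rows indexed by $R^c$. This gives the first equality, and the second is immediate.
\end{proof}

\begin{lemma}[Dominating coordinates]\label{lem:select}
For any subspace $\cE\subseteq\R^N$ and any $J\subseteq[N]$, there is $J'\subseteq J$ with $|J'|=\dim\cE_J$ such that $\|z_J\|\le N\|z_{J'}\|$ for all $z\in\cE$.
\end{lemma}
\begin{proof}
If $\cE_J=0$, take $J'$ empty. Otherwise, in a basis matrix of $\cE_J$, choose a full-size minor of largest absolute value, and let $J'$ index its rows. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Thus $|z_j|\le\|z_{J'}\|_1\le\sqrt N\|z_{J'}\|$ for $j\in J$.
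\end{proof}

Call a subspace $\cE$ \emph{$(h,\sigma)$-spread} if there are disjoint coordinate sets $J_1,\ldots,J_h$ such that $\|z_{J_b}\|\ge\sigma\|z\|$ for all $z\in\cE$ and all $b$.

\begin{lemma}[Small ball estimate]\label{lem:ball}
Let $a\in\{0,1\}^n$, $n\le N$, have independent $\Ber(p)$ entries. If $\cE\subseteq\R^n$ is $(h,\sigma)$-spread, with $\sigma>0$, and has dimension $t\ge1$, then
\[
\Prob\{\|\Pi_\cE a\|\le\sigma/(3N)\}\le\min\{\bar p,\ C/\sqrt h\}^t.
\]
\end{lemma}
\begin{proof}
Put $\delta=\sigma/(3N)$. Let $v_j\in\R^t$ be the rows of an orthonormal basis matrix of $\cE$, and let $\xi=\sum_ja_jv_j$, so that $\|\xi\|=\|\Pi_\cE a\|$. By Lemma~\ref{lem:select}, we may shrink each $J_b$ to size $t$ so that the square matrix $V_b$ with rows $v_j$, $j\in J_b$, has least singular value at least $3\delta$.

Given the entries of $a$ outside $J_1$, at most one value of $a_{J_1}$ gives $\|\xi\|\le\delta$. This proves the bound $\bar p^{\,t}$.

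Let $\phi$ be the characteristic function of $\Ber(p)$, and let $g$ be a standard Gaussian vector in $\R^t$. Markov's and H\"older's inequalities give
\begin{align*}
e^{-1/2}\,\Prob\{\|\xi\|\le\delta\}
&\le\E e^{-\|\xi\|^2/(2\delta^2)}=\E_g\prod_j\phi(v_j^\T g/\delta)\\
&\le\prod_{b=1}^h\Big(\E_g\prod_{j\in J_b}|\phi(v_j^\T g/\delta)|^h\Big)^{1/h}.
\end{align*}
The covariance of $V_bg/\delta$ is at least the identity. This vector therefore has the law of a standard Gaussian vector plus an independent vector. Conditioning on the latter bounds each expectation in the last line by $(\sup_\theta\E|\phi(\theta+g_1)|^h)^t$. The law of $g_1$ modulo $2\pi$ has bounded density, and $|\phi(\theta)|\le e^{-c\theta^2}$ on $[-\pi,\pi]$. Hence the supremum is at most $C/\sqrt h$.
\end{proof}

\begin{lemma}[Covering a family of subspaces]\label{lem:cover}
Consider at most $N$ matrices, each with at most $N$ rows and columns, whose entries are polynomials of degree at most $2N$ in $\omega\in\R^D$. Let $\Omega\subseteq\R^D$ be any set on which they all have full column rank. Let $\Pi_i(\omega)$ be the projection onto the column space of the $i$th matrix. There is $\Omega_0\subseteq\Omega$ with $|\Omega_0|\le N^{17D}$ such that each $\omega\in\Omega$ has a representative $\omega_0\in\Omega_0$ with
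\[
\|\Pi_i(\omega)-\Pi_i(\omega_0)\|\le N^{-10}\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
The projection onto the column space of $Z$ is $Z\adj(Z^\T Z)Z^\T/\det(Z^\T Z)$. Each entry is thus a ratio $f/g\in[-1,1]$ of polynomials of degree at most $4N^2$, with $g>0$ on $\Omega$. Consider the at most $3N^{14}$ polynomials $f-\theta g$, where $\theta\in N^{-11}\mathbb Z\cap[-1,1]$. They have at most $N^{17D}$ sign patterns. Choose one point of $\Omega$ for each pattern that occurs in $\Omega$. At two points with the same pattern, corresponding entries of the projections differ by at most $N^{-11}$.
\end{proof}

The last tool limits where left kernel vectors can lie. Its second part is used only in Appendix~\ref{app:patterns}.

\begin{lemma}[Position of the left kernel]\label{lem:left}
There is $c_0=c_0(p)\in(0,1/8)$ with the following property. Fix a partition of $[N]$ into blocks of length $m$. Whp, for every $W$ and every subspace $\cL\subseteq\ker M^\T$ of dimension $t\in[r/c_0,N/2]$:
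\begin{enumerate}[label=(\roman*)]
\item $\cL$ is not supported on a set of at most $c_0N$ coordinates;
\item some block $B$ has $\dim\cL_B>c_0\min\{m,t\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a set $R$ of size $t$ and a basis matrix $Y$ of $\cL$, with columns indexed by $R$, such that $Y_{R,:}$ is the identity. The equation $Y^\T M=0$ gives
\begin{equation}\label{eq:forced}
A_{ij}W_{ij}=-\sum_{l\notin R}Y_{li}A_{lj}W_{lj}\qquad(i\in R,\ j\notin R).
\end{equation}

If (i) fails, then once the supporting set is specified, $Y$ is described by at most $c_0Nt$ variables. If (ii) fails, each $Y_{B,:}$ is a product of an $m\times\rho$ and a $\rho\times t$ matrix, where $\rho=\lfloor c_0\min\{m,t\}\rfloor$. Then $Y$ is quadratic in $(N/m)\rho(m+t)\le2c_0Nt$ variables. In either case, the right sides of \eqref{eq:forced} have degree at most $4$ in at most $4c_0Nt$ variables, including the weight variables.

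Their coefficients depend only on $A_{R^c,R^c}$. Since $W_{ij}\ne0$, their zero pattern determines $A_{R,R^c}$. This block has at least $Nt/2$ independent entries and is independent of $A_{R^c,R^c}$. There are at most $4^N\le4^{c_0Nt}$ choices of $R$ and the supporting set. By \eqref{eq:zero}, each kind of failure in dimension $t$ has probability at most
\[
\big[4^{c_0}(e+e/c_0)^{4c_0}\,\bar p^{\,1/2}\big]^{Nt}.
\]
For small $c_0$ the bracket is less than one, and the sum over $t$ tends to zero.
\end{proof}

\subsection{Proof of part (a)}

Suppose that $\corank M\ge2t$. Choose $R$ of size $t$ as in Lemma~\ref{lem:delete}, so that $M_{R^c,R^c}$ has corank at least $t$. Let $M_{I,J}$ be a largest nonsingular submatrix of $M_{R^c,R^c}$, and choose $Q\subseteq R^c\setminus J$ of size $t$. By that lemma, $M_{:,R^c}$ also has rank $|I|$. Its bordered minors therefore vanish:
\[
A_{ij}W_{ij}\det M_{I,J}=M_{i,J}\adj(M_{I,J})M_{I,j}\qquad(i\in R,\ j\in Q).
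\]
Thus $A_{R,Q}$ is determined by a zero pattern of $t^2$ polynomials of degree at most $2N$ in the weight variables. Their coefficients involve no entry of $A_{R,Q}$ or $A_{Q,R}$. By \eqref{eq:zero}, there are at most $N^{4rN}$ such patterns. A union bound over $R,Q,I,J$ gives
\[
\Prob\{\exists W:\corank M\ge2t\}\le16^N\,N^{4rN}\,\bar p^{\,t^2}.
\]
This tends to zero for $t=\lceil C\sqrt{rN\log N}\rceil$. \qed

\subsection{Proof of part (b)}

The aim is to replace $\bar p$ in the last estimate by a negative power of $N$. Put $h=\lceil N^\gamma\rceil$. By part (a), it suffices to rule out weights for which $k=\corank M$ satisfies
\begin{equation}\label{eq:range}
50\sqrt{rN/\gamma}\le k\le C\sqrt{rN\log N}.
\end{equation}
Since $r\le N^{1/3-\gamma}$, we have, uniformly in this range,
\begin{equation}\label{eq:small}
r\log N=o(k),\qquad hrk\log N=o(N).
\end{equation}

\noindent\emph{Step 1: a dichotomy for the rows.} Take any $W$ satisfying \eqref{eq:range}, and define
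\[
\cE_i=\diag(W_{i,:})\ker M.
\]
This space has dimension $k$ and is orthogonal to the $i$th row of $A$. Since the rows of $W$ span at most $r$ dimensions, all the $\cE_i$ lie in one space $\cV$ of dimension at most $rk$.

Apply Lemma~\ref{lem:select} to $\cV$ a total of $h$ times, each time on the coordinates not yet selected. We obtain disjoint sets $J_1,\ldots,J_h$ whose union $J$ has size at most $hrk$. For $z\in\cV$ and $b\le h$,
\begin{equation}\label{eq:dom}
\|z\|\le N\|z_J\|,\qquad\|z_{J_h}\|\le N\|z_{J_b}\|,\qquad\|z_{J^c}\|\le N\|z_{J_h}\|.
\end{equation}
By the first inequality, $\cF_i=(\cE_i)_J$ has dimension $k$. The third inequality and orthogonality to the $i$th row of $A$ give
\begin{equation}\label{eq:row}
|A_{i,J}\,z|\le N^{3/2}\|z_{J_h}\|\qquad(z\in\cF_i).
\end{equation}

Call $i\notin J$ \emph{concentrated} if $\cF_i$ has a subspace of dimension at least $k/2$ on which
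\begin{equation}\label{eq:conc}
\|z_{J_h}\|\le N^{-4}\|z\|.
\end{equation}
Call the other indices outside $J$ \emph{good}. For good $i$, the singular value decomposition of $z\mapsto z_{J_h}$ gives a subspace of $\cF_i$ of dimension at least $k/2$ on which the reverse inequality holds. By \eqref{eq:dom}, its preimage in $\cE_i$ is $(h,N^{-6})$-spread, with the sets $J_1,\ldots,J_h$.

\medskip
\noindent\emph{Step 2: few rows are concentrated.} We show that whp no $W$ satisfying \eqref{eq:range} has $c_0N/2$ or more concentrated indices.

Fix $k$, sets $J_h\subseteq J$ with $|J|\le hrk$, and a set $I\subseteq J^c$ with $|I|\ge c_0N/2$. There are at most $N4^N$ choices. Let $\omega$ consist of the weight variables and a matrix $X\in\R^{J\times k}$, which stands for the rows in $J$ of a basis matrix of $\ker M$. The number of variables is $D\le2rN+hrk^2$. Define $\cF_i(\omega)$ as the column space of $\diag(W_{i,J})X$.

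Let $\Omega$ be the set of $\omega$ for which each $\cF_i(\omega)$, $i\in I$, has dimension $k$ and contains a subspace of dimension at least $k/2$ satisfying \eqref{eq:conc}. This set does not depend on $A$. Take $\Omega_0$ from Lemma~\ref{lem:cover}. For each $\omega_0\in\Omega_0$ and $i\in I$, fix such a subspace $\cF_i'(\omega_0)$.

Suppose that some $W$ produces these values of $k,J,J_h$ and makes every $i\in I$ concentrated. It gives a point $\omega\in\Omega$ for which \eqref{eq:row} holds. Let $\omega_0$ be its representative. Every unit vector $z^0\in\cF_i'(\omega_0)$ is within $N^{-10}$ of a vector in $\cF_i(\omega)$, so
\[
|A_{i,J}\,z^0|\le N^{3/2}(N^{-4}+N^{-10})+N^{1/2}N^{-10}\le N^{-2}.
\]
Thus the projection of $A_{i,J}$ onto $\cF_i'(\omega_0)$ has norm at most $N^{-2}$. For fixed $\omega_0$, Lemma~\ref{lem:ball} bounds the probability of this event by $\bar p^{\,k/2}$, since every subspace is $(1,1)$-spread. The rows $A_{i,J}$, $i\in I$, are independent because $I\cap J=\emptyset$. The total probability is at most
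\[
N4^N\max_k\Big(N^{17(2rN+hrk^2)}\,\bar p^{\,c_0kN/4}\Big),
\]
with $k$ in the range \eqref{eq:range}. It tends to zero by \eqref{eq:small}.

\medskip
\noindent\emph{Step 3: choosing the vertices to delete.} Assume the conclusions of Step 2 and Lemma~\ref{lem:left}(i), and let $W$ satisfy \eqref{eq:range}. The set $G$ of good indices omits at most $c_0N/2+hrk\le c_0N$ indices. The vectors of $\ker M^\T$ that vanish on $G$ therefore form a space of dimension less than $r/c_0\le k/2$. Hence we can choose $R\subseteq G$ of size $t=\lfloor k/4\rfloor$ with $(\ker M^\T)_R=\R^R$.

For $i\in R$, put
\[
\cE_i^0=\diag(W_{i,R^c})\ker M_{R^c,R^c}.
\]
By Lemma~\ref{lem:delete}, this space consists of the vectors of $\cE_i$ that vanish on $R$, restricted to $R^c$. Since $R\cap J=\emptyset$ and $k/2-t\ge t$, every $i\in R$ has the following two properties:
\begin{enumerate}[label=(P\arabic*)]
\item $\cE_i^0$ contains an $(h,N^{-6})$-spread subspace of dimension $t$;
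\item $A_{i,R^c}$ is orthogonal to $\cE_i^0$.
\end{enumerate}

\noindent\emph{Step 4: the final union bound.} We now bound, without conditioning on the earlier events, the probability that (P1) and (P2) hold for some $W$ and some $R$ of size $t\ge12\sqrt{rN/\gamma}$. By \eqref{eq:range}, this includes the situation of Step 3.

Fix $R$ and sets $I_0,J_0\subseteq R^c$ of equal size. There are at most $8^N$ choices. Condition on $A_{R^c,R^c}$. Let $\Omega$ be the set of weight variables for which $W$ has no zero entry, $M_{I_0,J_0}$ is a largest nonsingular submatrix of $M_{R^c,R^c}$, and (P1) holds for all $i\in R$. This set is determined by the conditioning.

On $\Omega$, Cramer's rule gives a basis of $\ker M_{R^c,R^c}$ whose entries are zero or signed minors of order $|I_0|\le N-1$. Thus each $\cE_i^0$ has a basis matrix of degree at most $2N$ in the weight variables. Lemma~\ref{lem:cover} gives at most $N^{34rN}$ representatives.

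If (P2) holds at $\omega\in\Omega$ and $\omega_0$ is its representative, the projection of $A_{i,R^c}$ onto $\cE_i^0(\omega_0)$ has norm at most $N^{-10}\sqrt N\le N^{-7}/3$. The $t$ rows $A_{i,R^c}$ are independent of each other and of the conditioning. Since $\omega_0$ satisfies (P1), Lemma~\ref{lem:ball} bounds the probability that all $t$ projections are this small by
\[
(C/\sqrt h)^{t^2}\le N^{-\gamma t^2/3}\le N^{-48rN}.
\]
The total probability is at most $8^NN^{-14rN}$, which tends to zero. Hence whp no $W$ satisfies \eqref{eq:range}. \qed

\section{Proof of Theorem~\ref{thm:patterns}}\label{app:patterns}

Assume the conclusions of Theorem~\ref{thm:upper} and Lemma~\ref{lem:left}. Take any positive $W$ of rank at most $r$, and put $\cL=\ker M^\T$ and $k=\dim\cL\le\kappa$. Since $N\ge s\ge C\kappa$, we have $k\le N/2$. By Proposition~\ref{prop:test}, it suffices to find a subset $S$ of an admissible support with $\dim\cL_S=k$.

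\medskip
\noindent\emph{Piece-wise sparsity.} The matroid intersection theorem \cite{Edmonds} states that two matroids with rank functions $\rho_1,\rho_2$ have a common independent set of size $\min_Q\{\rho_1(Q^c)+\rho_2(Q)\}$. Take $\rho_1(S)=\dim\cL_S$, and let the second matroid allow at most $s/m$ elements from each piece.

The minimum is attained at a union of pieces. Indeed, a piece that meets $Q$ in at least $s/m$ elements can be added to $Q$, and any other piece can be removed from $Q$, without increasing the sum. It therefore suffices to show that, for each union $Q$ of $j\ge1$ pieces, the vectors of $\cL$ supported in $Q$ form a space of dimension at most $js/m$.

If $j>c_0m$, then $js/m\ge c_0s\ge k$. If $j\le c_0m$, then $|Q|\le c_0N$, and Lemma~\ref{lem:left}(i) bounds the dimension by $r/c_0\le s/m$. This proves (a).

\medskip
\noindent\emph{Block sparsity.} Select blocks one at a time. Let $t$ be the dimension of the space of vectors in $\cL$ that vanish on all blocks selected so far. While $t\ge r/c_0$, Lemma~\ref{lem:left}(ii) supplies a block that lowers $t$ by more than $c_0\min\{m,t\}$. There are at most $k/(c_0m)$ such steps with $t\ge m$, and at most $1+(\log m)/c_0$ with $t<m$. Once $t<r/c_0$, at most $r/c_0$ further blocks bring $t$ to zero. The number of blocks used is at most
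\[
1+\frac{k/m+\log m+r}{c_0}\le\frac sm.
\]
This proves (b). \qed

\end{document}
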